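\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\VV}{\mathbb V}
\newcommand{\WW}{\mathbb W}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{Outdated states can give an unbounded capacity gain to three cooperating encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a finite-alphabet multiple access channel with i.i.d.\ states, in which each encoder knows one component of the state noncausally, the decoder knows the whole state, and the encoders confer over rate-limited links. We ask how much is gained if the encoders also learn the whole state after it has acted. With two encoders, this outdated information can at most double the capacity region. Our main result is that with three encoders there is no such bound. For every integer $N\ge1$ and every $\delta>0$ we construct a three-encoder channel, with alphabets that depend on $N$ and $\delta$, whose sum capacity with outdated states and two links of rate $\delta$ is $N$ bits. Without outdated states its sum capacity is at most $c(1+C_\Sigma)$, where $C_\Sigma$ is the total link rate and $c$ is an absolute constant. This holds for any number of conference rounds, even if all the messages are shared for free. The code reuses the same conference bits at arbitrarily many times. The converse rests on a parallel repetition bound that we derive from the polynomial Freiman--Ruzsa theorem.
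\end{abstract}

\section{Introduction}

A transmitter often learns its local channel conditions early and those of the other transmitters late. We consider a multiple access channel (MAC) with this pattern of knowledge. The state is i.i.d.\ in time and has one component for each encoder. Each encoder knows its own component in advance, the decoder knows all the components, and the encoders are connected by links of limited rate. In addition, after each channel use, the state of that use is shown to the encoders. This {\it outdated} information is independent of all the states still to come, and the decoder has it already. Our question is how much it can be worth.

Willems \cite{Willems} found the capacity region of the two-user MAC with conferencing encoders, where the links carry parts of the messages. Cemal and Steinberg \cite{CS} studied links that carry descriptions of the state. Permuter, Shamai and Somekh-Baruch \cite{PSS} combined the two uses of a link, and their two-encoder model is our starting point. In their scheme an encoder pays a Wyner--Ziv rate to describe its state and spends the rest of its link on its message.

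Outdated states are known to help in other settings. In a broadcast channel they tell the transmitter what each receiver has overheard \cite{MAT}. In a MAC with an uninformed decoder, the encoders can describe them to the decoder \cite{LS,LSY,ZS}. When the state has memory, they predict the present state \cite{GPZ}. None of these mechanisms exists in our setting, and the results closest to it suggest that there is nothing to gain. With informed receivers and no cooperation, even noncausal state information is no better than causal information \cite{Jafar,NEL,LNW}. Kolte, \"Ozg\"ur and Permuter \cite{KOP} solved the two-encoder MAC with an informed decoder, causal states and two-sided partial cribbing. Gattegno et al.\ \cite{GPSO} solved the case of noncausal states and one-sided cribbing. In both cases the capacity formula does not change if the cribbed signal also carries the sender's state.

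We show that for two encoders this intuition is correct up to a factor of two, and that for three encoders it can fail by any factor. The second statement, Theorem~\ref{t_three}, is the main result. It gives three-encoder channels with arbitrarily slow links on which outdated states raise the sum capacity from at most an absolute constant to any prescribed number of bits. The channels are built for this purpose. Their state components are dependent, and their alphabets grow with the gain. We do not determine the capacity region of a general three-encoder channel.

In the construction, the encoders hold additive shares of some bits modulo a power of two. The channel passes data only if they produce shares of the same bits modulo the next power of two. This is a share conversion task in the sense of \cite{CDI}. The code computes a sum over the links, as in K\"orner--Marton coding \cite{KM}, and uses shared values as masks, as in secure computation \cite{Beaver}. Its new feature is that the masks are future channel states. Each time a state is disclosed, the old sum becomes a masked version of the next state, so that one sum serves many channel uses.

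The harder part is to show that no code can do this without outdated states. We prove that the winning probability of the conversion game decays exponentially under repetition, with an exponent that does not depend on the moduli. The game is related to the modular sum problem of \cite{BDHT} and to the GHZ game. For the latter, Braverman, Khot and Minzer \cite{BKM} proved exponential decay using additive combinatorics, and we begin as they do. To remove the dependence on the moduli we use the polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao \cite{GGMT}, and we adapt an argument of Green, Manners and Tao \cite{GMT} from torsion-free groups to finite $2$-groups.

Section~\ref{s_two} defines the setting and bounds the gain for two encoders. Section~\ref{s_three} presents the three-encoder channel and proves the main result from the repetition bound, which is established in Section~\ref{s_game}. Section~\ref{s_compare} compares the result with what the links and the outdated states achieve separately.

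\section{Cooperation between two encoders}\label{s_two}

We define the setting for $K$ encoders and then treat $K=2$. All alphabets are finite and logarithms are to base 2. The state at time $i$ is $S_i=(S_{1,i},\dots,S_{K,i})$. It is drawn i.i.d.\ from $P(s)$, and its components may be dependent. We write $S^i=(S_1,\dots,S_i)$ for the first $i$ states and $S_k^n=(S_{k,1},\dots,S_{k,n})$ for the sequence known to Encoder~$k$. In single-letter expressions, $S_k$ is the $k$th component of $S$. The channel $P(y|x_1,\dots,x_K,s)$ is memoryless and has no feedback. The messages $M_k$ are uniform on $\{1,\dots,2^{nR_k}\}$ and independent of each other and of the states.

\begin{definition}\label{d_code}
A {\it code with outdated states}, of length $n$ and with link rates $(C_{kl})$, consists of the following.
\begin{enumerate}
\item A finite sequence of conference symbols. The sender, recipient, alphabet and time of each symbol are fixed in advance. A symbol may be sent before the first channel use or between two uses. The logarithms of the alphabet sizes of the symbols from Encoder~$k$ to Encoder~$l$ add up to at most $nC_{kl}$.
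\item Encoding functions. After $i\ge0$ channel uses, each conference symbol of Encoder~$k$, and its next input $X_{k,i+1}$, is a function of $M_k$, $S_k^n$, the conference symbols it has received so far, and $S^i$.
\item A decoding function that maps $(Y^n,S^n)$ to an estimate of $(M_1,\dots,M_K)$.
\end{enumerate}
A {\it code without outdated states} is defined in the same way, with $S^i$ removed from item 2.
\end{definition}

A rate tuple is {\it achievable} if some sequence of codes has average probability of error tending to zero. We denote the closure of the set of achievable tuples by $\mathcal C_o$ with outdated states and by $\mathcal C$ without them. For $K=2$, the latter is the capacity region of the model of \cite{PSS} with any number of conference rounds.

\begin{theorem}\label{t_two}
For every two-encoder channel and all link rates,
\begin{equation}\label{e_two}
\mathcal C(C_{12},C_{21})\subseteq\mathcal C_o(C_{12},C_{21})\subseteq\mathcal C(2C_{12},2C_{21})\subseteq2\,\mathcal C(C_{12},C_{21}).
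\end{equation}
\end{theorem}

The role of this theorem here is to show that an unbounded gain needs at least three encoders. Its proof uses a many-round form of the two-way region of \cite{PSS}. As in two-way source coding \cite{Kaspi}, call $U=(U^{(1)},\dots,U^{(r)})$ an {\it interactive description} if
\[
P(u|s_1,s_2)=\prod_{t=1}^rP(u^{(t)}|s_{k(t)},u^{(<t)})
\]
for some sequence of speakers $k(t)\in\{1,2\}$.

\begin{lemma}\label{l_inner}
Let $U$ be an interactive description, and consider a joint distribution of the form
\begin{equation}\label{e_form}
P(s)P(u|s)P(x_1|s_1,u)P(x_2|s_2,u)P(y|x_1,x_2,s).
\end{equation}
Suppose that $\Delta_1\triangleq C_{12}-I(U;S_1|S_2)$ and $\Delta_2\triangleq C_{21}-I(U;S_2|S_1)$ are nonnegative. Then $\mathcal C(C_{12},C_{21})$ contains every rate pair with
\begin{align}
R_1&\le I(X_1;Y|X_2,S,U)+\Delta_1,\nonumber\\
R_2&\le I(X_2;Y|X_1,S,U)+\Delta_2,\label{e_inner}\\
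R_1+R_2&\le\min\{I(X_1,X_2;Y|S,U)+\Delta_1+\Delta_2,\ I(X_1,X_2;Y|S)\}.\nonumber
\end{align}
\end{lemma}

The lemma is proved by standard methods in the appendix. For the theorem, we condition at each time on one of the two state components, chosen by a fair coin. This device is familiar from direct sum arguments \cite{BBCR}. It makes the data of the two encoders independent, and it costs a factor of two because each component stays hidden only half of the time.

{\it Proof of Theorem \ref{t_two}:} The first inclusion is clear. For the last, follow a code of length $n$ by $n$ idle channel uses, which halves all the rates. It remains to prove the middle inclusion.

Take a code with outdated states. List the conference symbols in order of time, and insert $S_{1,i}$ and $S_{2,i}$ right after channel use $i$, regarding $S_{k,i}$ as sent by Encoder~$k$. Call this list $V_1,\dots,V_J$, and let $T_i$ be the part that precedes channel use $i$. Each $V_j$ is a function of $V^{j-1}$ and of the data $D_k\triangleq(M_k,S_k^n)$ of its sender. Hence every event $\{V^j=v^j\}$ is a product set in $(D_1,D_2)$, and conditioning on it preserves independence of $D_1$ and $D_2$.

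Let $\Omega_i$ equal $(1,S_{1,i})$ or $(2,S_{2,i})$ according to an independent fair coin. Given $\Omega^n$, the data $D_1$ and $D_2$ are independent. Define
\[
U_i\triangleq(\Omega^{\setminus i},T_i),
\]
where $\Omega^{\setminus i}$ is $\Omega^n$ without its $i$th entry. The variable $\Omega^{\setminus i}$ is independent of $S_i$. Given $(\Omega^{\setminus i},S_i)$, the data are independent, and the law of $D_k$ depends on $S_i$ only through $S_{k,i}$. By the product property, both facts persist when we also condition on any $V^j$. Therefore $U_i$ is an interactive description of $S_i$, and the variables at time $i$ have a distribution of the form (\ref{e_form}).

Let $n\rho_k\ge0$ be the sum of $H(V_j|V^{j-1},S^n)$ over the conference symbols of Encoder~$k$. Then
\begin{align}
\sum_{i=1}^nH(S_{1,i}|\Omega_i)&\stackrel{(a)}{=}I(S_1^n;V^J|\Omega^n)=\sum_{j=1}^JI(S_1^n;V_j|V^{j-1},\Omega^n)\nonumber\\
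&\stackrel{(b)}{\le}\sum_{i=1}^nH(S_{1,i}|U_i,\Omega_i)+nC_{12}-n\rho_1.\label{e_link}
\end{align}
Step (a) holds because $V^J$ contains $S_1^n$. In (b), the symbols of Encoder~2 contribute zero, by conditional independence. The symbol $S_{1,i}$ contributes at most $H(S_{1,i}|T_i,\Omega^n)$. A conference symbol of Encoder~1 contributes at most the logarithm of its alphabet size minus $H(V_j|V^{j-1},S^n)$. The $i$th coin is independent of $(S_i,U_i)$, so (\ref{e_link}) and its counterpart for Encoder~2 give
\begin{equation}\label{e_rho}
2\rho_1\le2C_{12}-\frac1n\sum_{i=1}^nI(U_i;S_{1,i}|S_{2,i}),\qquad
2\rho_2\le2C_{21}-\frac1n\sum_{i=1}^nI(U_i;S_{2,i}|S_{1,i}).
\end{equation}
Next,
\begin{align*}
nR_1&=H(V^J|M_2,S^n)+H(M_1|M_2,S^n,V^J)\\
&\stackrel{(c)}{\le}n\rho_1+I(M_1;Y^n|M_2,S^n,V^J,\Omega^n)+n\epsilon_n\\
&\stackrel{(d)}{\le}n\rho_1+\sum_{i=1}^nI(X_{1,i};Y_i|X_{2,i},S_i,U_i)+n\epsilon_n,
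\end{align*}
where $\epsilon_n\to0$. Here (c) uses Fano's inequality and the independence of the coins. Step (d) holds because the conditioning determines $(X_{2,i},S_i,U_i)$ and the channel is memoryless. The bound on $R_2$ is symmetric. Since $H(V^J|S^n)=n\rho_1+n\rho_2$, the same steps give
\[
n(R_1+R_2)\le n\rho_1+n\rho_2+\sum_{i=1}^nI(X_{1,i},X_{2,i};Y_i|S_i,U_i)+n\epsilon_n.
\]
Fano's inequality also gives $n(R_1+R_2)\le\sum_iI(X_{1,i},X_{2,i};Y_i|S_i)+n\epsilon_n$.

Choose a time $Q$ uniformly and independently, and put $U=(Q,U_Q)$, which is again an interactive description. By (\ref{e_rho}), the quantities $\Delta_k$ for the link rates $(2C_{12},2C_{21})$ satisfy $\Delta_k\ge2\rho_k\ge\rho_k\ge0$. Thus (\ref{e_inner}) holds within $\epsilon_n$ for these link rates, and Lemma~\ref{l_inner} completes the proof.\done

\section{Cooperation among three encoders}\label{s_three}

We now take $K=3$ and write $C_\Sigma$ for the sum of the six link rates.

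\begin{theorem}\label{t_three}
There is an absolute constant $c$ such that, for every integer $N\ge1$ and every $\delta>0$, some three-encoder channel with finite alphabets has both of the following properties.
\begin{enumerate}
\item If $C_{21}\ge\delta$ and $C_{31}\ge\delta$, then $\mathcal C_o$ is the set of nonnegative rates with
\begin{equation}\label{e_with}
R_1+R_2+R_3\le N.
\end{equation}
This remains true if only Encoder~1 receives the outdated states, with any fixed delay, and the conference is a single message on each of these two links before transmission.
\item For all link rates, every point of $\mathcal C$ satisfies
\begin{equation}\label{e_without}
R_1+R_2+R_3\le c\,(1+C_\Sigma).
\end{equation}
This remains true if every encoder knows all three messages and overhears all the links.
\end{enumerate}
\end{theorem}

Thus, for three encoders, no constant can replace the factor 2 of Theorem~\ref{t_two}, whether it multiplies the region or the link rates. The same follows for every $K>3$ by adding encoders with constant states and inputs.

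{\it The channel:} Choose a power of two $L$ so large that
\begin{equation}\label{e_L}
\frac NL\log(2L)\le\delta,
\end{equation}
and let $q_t=2^tL$ for $t=1,\dots,L$. To generate the state, draw a {\it level} $\tau$ uniformly from $\{1,\dots,L\}$ and an independent {\it secret} $\xi$ uniformly from $\{0,1\}^N$. Then draw {\it shares} $Z_1,Z_2,Z_3\in\ZZ_{q_\tau}^N$ uniformly, subject to
\begin{equation}\label{e_shares}
Z_1+Z_2+Z_3\equiv\xi\pmod{q_\tau}.
\end{equation}
The component of Encoder~$k$ is $S_k=(\tau,Z_k)$. The whole state determines $\xi$, but any two components are independent of it.

The input of Encoder~$k$ is $X_k=(A_k,B_k)$, with a {\it key} $A_k\in\ZZ_{2q_L}^N$ and {\it data} $B_k\in\{0,1\}^N$. The channel is {\it open} if
\begin{equation}\label{e_open}
A_1+A_2+A_3\equiv\xi\pmod{2q_\tau}.
\end{equation}
The output is $Y=B_1\oplus B_2\oplus B_3$ if the channel is open, and the zero vector otherwise.

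To open the channel, the encoders must lift their shares from the modulus $q=q_\tau$ to the modulus $2q$. Two simpler cases show where the difficulty lies.

{\it Case 1: Encoder 1 knows the present secret.} It sends $A_1=\xi$, the others send zero keys, and the channel is always open. The code below reaches the same rates although Encoder~1 is shown each secret only after its use.

{\it Case 2: There are only two shares.} Represent the entries of $Z_1$ in $\{0,\dots,q-1\}$ and those of $Z_2$ in $\{-(q-1),\dots,0\}$. In each coordinate their integer sum equals the secret, except with probability $1/(2q)$. So for large $q$ two encoders can lift with almost no communication. With three shares the integer sum is $\xi$ plus $q$ times a carry, and the parity of the carry stays uncertain however large $q$ is.

The next lemma says that processing many coordinates together does not remove this uncertainty.

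\begin{lemma}[Repetition of the lifting game]\label{l_game}
There is an absolute constant $c_1$ with the following property. Let $p_1,\dots,p_\ell\ge2$ be any powers of two, and let
\[
\VV=\ZZ_{p_1}\times\dots\times\ZZ_{p_\ell},\qquad\WW=\ZZ_{2p_1}\times\dots\times\ZZ_{2p_\ell}.
\]
Let $\xi$ be uniform on $\{0,1\}^\ell$ and, given $\xi$, let $(Z_1,Z_2,Z_3)$ be uniform on the triples in $\VV^3$ with sum $\xi$. Then for all functions $f_1,f_2,f_3:\VV\to\WW$,
\[
\Pr\{f_1(Z_1)+f_2(Z_2)+f_3(Z_3)=\xi\text{ in }\WW\}\le2^{1-\ell/c_1}.
\]
\end{lemma}

It is essential that $c_1$ does not depend on the moduli. The code saves a factor of about $L/\log L$ in link rate, while the largest modulus exceeds $2^L$. A loss that is only logarithmic in the moduli would therefore cancel the whole gain.

{\it Proof of Theorem \ref{t_three}:} {\bf Achievability part.}

{\it Code construction:} The sequence of levels is known to all the terminals. Let $i_t(j)$ be the time of the $j$th occurrence of level $t$, with the sequence extended beyond time $n$ for the purpose of this definition. Let $d=\lceil n^{2/3}\rceil$. For $g=1,\dots,\lfloor n/L\rfloor-(L+1)d$, let {\it batch} $g$ consist of the $L$ times
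\begin{equation}\label{e_batch}
i_1(g+d),\ i_2(g+2d),\ \dots,\ i_L(g+Ld).
\end{equation}
The batches are disjoint and contain $n'=n-o(n)$ times in all. Call the level sequence {\it regular} if, in every batch, the times (\ref{e_batch}) are at most $n$ and increase by at least $d/2$ at each step. If it is not regular, an error is declared.

{\it Conference:} Fix a batch, and write $\xi^{(t)}$ and $Z_k^{(t)}$ for the secret and the shares at its time of level $t$. Encoders $k=2,3$ send
\[
\sum_{t=1}^LZ_k^{(t)}\bmod 2L
\]
to Encoder~1. This is well defined because $2L$ divides every $q_t$. It takes $N\log(2L)$ bits for each of at most $n/L$ batches, which is a rate of at most $\delta$ by (\ref{e_L}). Encoder~1 adds its own shares and obtains $\sigma\triangleq\sum_t\xi^{(t)}$ modulo $2L$. The entries of $\sigma$ lie in $\{0,\dots,L\}$, so it knows $\sigma$ as a vector of integers.

{\it Encoder:} Let $n$ be so large that $d/2$ exceeds the delay. At the time of level $t$ in the batch, Encoder~1 has seen $\xi^{(1)},\dots,\xi^{(t-1)}$ among the outdated states. The encoders choose keys that satisfy, modulo $2q_t$,
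\[
A_1\equiv\sigma-\sum_{j<t}\xi^{(j)}-\sum_{j>t}Z_1^{(j)},\qquad
A_2\equiv-\sum_{j>t}Z_2^{(j)},\qquad
A_3\equiv-\sum_{j>t}Z_3^{(j)}.
\]
Each encoder knows its own future shares. For $j>t$, the number $2q_t$ divides $q_j$, so (\ref{e_shares}) gives
\[
A_1+A_2+A_3\equiv\sigma-\sum_{j<t}\xi^{(j)}-\sum_{j>t}\xi^{(j)}=\xi^{(t)}\pmod{2q_t}.
\]
Hence the channel is open at all $n'$ times in the batches. The encoders divide these times among themselves in proportion to their rates. At each of its own times an encoder sends $N$ message bits as data, while the other two send zero data.

{\it Decoder:} The decoder finds the batches from the levels and reads the messages from the output.

{\it Error analysis:} An error occurs only if the level sequence is not regular. The time $i_t(j)$ is a sum of $j$ independent geometric variables of mean $L$. By Kolmogorov's maximal inequality, with probability $1-O(n/d^2)$ we have $|i_t(j)-Lj|\le d/4$ for all $t$ and all $j\le n/L$. On this event, consecutive times in (\ref{e_batch}) increase by at least $Ld-d/2\ge d/2$, and the last one is at most $n-Ld+d/4\le n$. Thus the probability of error tends to zero, and all rates with $R_1+R_2+R_3<N$ are achievable.

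{\bf Converse part:} The bound (\ref{e_with}) holds for every code, since $Y$ takes $2^N$ values.

To prove (\ref{e_without}), take a code without outdated states in which every encoder sees all the messages and the whole conference transcript $T$. The transcript takes at most $2^{nC_\Sigma}$ values. Let $O\subseteq\{1,\dots,n\}$ be the set of times at which the channel is open.

Condition on the messages and on the level sequence. Fix a transcript $v$ and a set of times $I$, and condition also on the states outside $I$. The keys that Encoder~$k$ would send at the times in $I$, on seeing the transcript $v$, are now a function $f_k$ of its own shares at those times. After each key is reduced modulo $2q_\tau$, these functions form a strategy for the game of Lemma~\ref{l_game}, with $\ell=N|I|$. On the event $\{T=v,\ O=I\}$ this strategy wins. Averaging over the conditioning, we obtain
\[
\Pr\{T=v,\ O=I\}\le2^{1-N|I|/c_1},
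\]
which also holds trivially for empty $I$. Summing over $v$ and $I$ gives $\mathbb E\,2^{N|O|/c_1}\le2^{nC_\Sigma+n+1}$. By Jensen's inequality,
\begin{equation}\label{e_O}
N\,\mathbb E|O|\le c_1(nC_\Sigma+n+1).
\end{equation}
Therefore
\begin{align*}
n(R_1+R_2+R_3)&\stackrel{(a)}{\le}H(Y^n)+n\epsilon_n\\
&\le H(O)+H(Y^n|O)+n\epsilon_n\\
&\stackrel{(b)}{\le}n+N\,\mathbb E|O|+n\epsilon_n\\
&\stackrel{(c)}{\le}n+c_1(nC_\Sigma+n+1)+n\epsilon_n,
\end{align*}
where (a) uses Fano's inequality and the independence of the messages from $S^n$, (b) holds because the output is zero outside $O$, and (c) is (\ref{e_O}). Letting $n\to\infty$ proves (\ref{e_without}) with $c=c_1+1$.\done

\section{Repetition of the lifting game}\label{s_game}

This section proves Lemma~\ref{l_game}. We show that a good strategy gives a subgroup of $\VV\times\WW$ whose intersection with $\{0\}\times\WW$ has few generators. We then show that the secrets force this intersection to have many generators.

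A finite abelian $2$-group is an abelian group whose order is a power of two. For such a group $G$, let $2G=\{2g:g\in G\}$ and $G[2]=\{g\in G:2g=0\}$. Its {\it rank} is
\[
\rk G\triangleq\log|G/2G|=\log|G[2]|.
\]
The rank of a subgroup is at most the rank of the group. The {\it Ruzsa distance} between independent random variables $X,Y$ in a finite abelian group is
\[
d(X;Y)\triangleq H(X-Y)-\tfrac12H(X)-\tfrac12H(Y)\ge0.
\]
It depends only on the two distributions and is unchanged if either one is translated. We write $U_{\mathcal B}$ for a uniform variable on a set $\mathcal B$. For a homomorphism $\psi$, we have $H(X-Y)\ge H(\psi X-\psi Y)+H(X-Y|\psi X,\psi Y)$. This gives the fibring inequality of \cite{GMT},
\begin{equation}\label{e_fibre}
d(X;Y)\ge d(\psi X;\psi Y)+\sum_{u,v}\Pr\{\psi X=u\}\Pr\{\psi Y=v\}\,d\big((X|\psi X=u);(Y|\psi Y=v)\big).
\end{equation}
The {\it additive energy} $E(\mathcal A,\mathcal B)$ is the number of solutions of $a+b=a'+b'$ with $a,a'\in\mathcal A$ and $b,b'\in\mathcal B$.

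We use three published results. In the first two, $\mathcal B$ is a finite nonempty subset of an arbitrary abelian group.
\begin{itemize}
\item {\it Balog--Szemer\'edi--Gowers theorem} \cite[Sec.~2.5]{TV}. There is an absolute constant $c_0$ such that, if $\lambda\ge1$ and $E(\mathcal B,\mathcal B)\ge2^{-\lambda}|\mathcal B|^3$, then some $\mathcal B'\subseteq\mathcal B$ satisfies $|\mathcal B'|\ge2^{-c_0\lambda}|\mathcal B|$ and $|\mathcal B'-\mathcal B'|\le2^{c_0\lambda}|\mathcal B'|$.
\item {\it Pl\"unnecke's inequality} \cite[Sec.~6.5]{TV}. If $|\mathcal B-\mathcal B|\le2^\kappa|\mathcal B|$, then $|\mathcal B+\mathcal B+\mathcal B|\le2^{3\kappa}|\mathcal B|$.
\item {\it Polynomial Freiman--Ruzsa theorem} \cite[Theorem~1.8]{GGMT}. For random variables $X,Y$ in a finite vector space over $\mathbb F_2$, there is a subspace $F$ with $d(X;U_F)+d(Y;U_F)\le11\,d(X;Y)$.
\end{itemize}

Our groups have elements of arbitrarily large order, so the last theorem does not apply to them directly. Following the treatment of $\ZZ^D$ in \cite{GMT}, we apply it only to quotients of $G/2G$.

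\begin{lemma}\label{l_struct}
Let $\VV,\WW$ be finite abelian $2$-groups and let $\pi:\VV\times\WW\to\VV$ be the projection. Let $\mathcal B\subseteq\VV\times\WW$ be a nonempty set on which $\pi$ is injective, with $|\mathcal B-\mathcal B|\le2^\kappa|\mathcal B|$. Then there is a subgroup $G$ of $\VV\times\WW$ such that
\[
\rk(G\cap\ker\pi)\le36\kappa
\]
and some coset of $G$ contains at least $2^{-22\kappa}|\mathcal B|$ points of $\mathcal B$.
\end{lemma}

{\it Proof of Lemma \ref{l_struct}:} {\it Choice of the subgroup:} Consider all triples $(G,\mathcal B_1,\mathcal B_2)$ in which $G$ is a subgroup and each $\mathcal B_j$ is a nonempty intersection of $\mathcal B$ with a coset of $G$. Choose a triple that minimizes
\[
\Phi\triangleq22\,d(U_{\mathcal B_1};U_{\mathcal B_2})+\log\frac{|\mathcal B|}{|\mathcal B_1|}+\log\frac{|\mathcal B|}{|\mathcal B_2|},
\]
and among the minimizers choose one with the smallest $|G|$. The triple $(\VV\times\WW,\mathcal B,\mathcal B)$ has $\Phi\le22\kappa$, and all three terms of $\Phi$ are nonnegative. Hence the chosen triple satisfies
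\begin{equation}\label{e_min}
d(U_{\mathcal B_1};U_{\mathcal B_2})\le\kappa,\qquad|\mathcal B_j|\ge2^{-22\kappa}|\mathcal B|,\quad j=1,2.
\end{equation}
It remains to bound the rank, and we may assume that $G\ne\{0\}$.

Let $X_1,X_2$ be independent and uniform on translates of $\mathcal B_1,\mathcal B_2$ that lie in $G$. For a subgroup $F$ with $2G\subseteq F\subseteq G$, define
\[
s(F)\triangleq H(X_1\bmod F)+H(X_2\bmod F),\qquad d_F\triangleq d(X_1\bmod F;X_2\bmod F).
\]
By (\ref{e_fibre}) and (\ref{e_min}), $d_F\le\kappa$. Suppose that $F\neq G$. Conditioning on the values of $X_1\bmod F$ and $X_2\bmod F$ gives a random triple $(F,\mathcal B_1',\mathcal B_2')$. Its value of $\Phi$ is always strictly larger than the minimum, because $|F|<|G|$. On average, the first term of $\Phi$ decreases by at least $22d_F$, by (\ref{e_fibre}), and the other two together increase by exactly $s(F)$. Hence
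\begin{equation}\label{e_strict}
22\,d_F<s(F)\qquad\text{whenever }2G\subseteq F\subsetneq G.
\end{equation}

{\it Upper-bounding $\rk G$:} For such an $F$, the quotient $G/F$ is a vector space over $\mathbb F_2$. Apply the polynomial Freiman--Ruzsa theorem to $X_1\bmod F$ and $X_2\bmod F$, and write the resulting subspace as $F'/F$. Since
\[
d(X_j\bmod F;U_{F'/F})=H(X_j\bmod F')+\tfrac12\log|F'/F|-\tfrac12H(X_j\bmod F),
\]
the theorem and (\ref{e_strict}) give
\begin{equation}\label{e_step}
s(F')+\log|F'/F|\le\tfrac12s(F)+11d_F<s(F).
\end{equation}
In particular, $F'$ is strictly larger than $F$.

We claim that $\log|G/F|\le s(F)$ whenever $2G\subseteq F\subseteq G$. This is trivial for $F=G$. Otherwise, by induction on $|G/F|$ and by (\ref{e_step}),
\[
\log|G/F|=\log|G/F'|+\log|F'/F|\le s(F')+\log|F'/F|\le\tfrac12s(F)+11d_F<s(F).
\]
This proves the claim. For $F=2G$, the same display shows that $\rk G\le\frac12s(2G)+11\kappa$. Thus one of $X_1,X_2$, which we call $X$, satisfies
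\begin{equation}\label{e_rank}
\rk G\le H(X\bmod2G)+11\kappa.
\end{equation}

{\it Upper-bounding $H(X\bmod2G)$:} Let $X'$ be an independent copy of $X$. Then
\[
H(X\bmod2G)+H(2X)\stackrel{(a)}{\le}H(X+2X')\stackrel{(b)}{\le}\log|\mathcal B|+3\kappa\stackrel{(c)}{\le}H(X)+25\kappa.
\]
Step (a) holds because $X+2X'$ determines $X\bmod2G$, and its entropy given $X$ is $H(2X)$. Step (b) is Pl\"unnecke's inequality, since $X+2X'$ lies in a translate of $\mathcal B+\mathcal B+\mathcal B$. Step (c) follows from (\ref{e_min}). Therefore
\begin{equation}\label{e_mod}
H(X\bmod2G)\le H(X|2X)+25\kappa.
\end{equation}
Given $2X$, the variable $X$ lies in a coset of $G[2]$. Moreover, $\pi$ is injective on the support of $X$, and the kernel of $\pi$ on $G[2]$ is $(G\cap\ker\pi)[2]$. Hence
\begin{equation}\label{e_inj}
H(X|2X)\le\log|\pi(G[2])|=\rk G-\rk(G\cap\ker\pi).
\end{equation}
Adding (\ref{e_rank}), (\ref{e_mod}) and (\ref{e_inj}) gives $\rk(G\cap\ker\pi)\le36\kappa$.\done

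{\it Proof of Lemma \ref{l_game}:} We may assume that the winning probability is positive, and we write it as $2^{1-\lambda}$, with $\lambda\ge1$. We must show that $\ell\le c_1\lambda$. Define
\[
\gamma_k(z)\triangleq(z,f_k(z))\in\VV\times\WW,\qquad\Gamma_k\triangleq\gamma_k(\VV).
\]
Let $\iota:\ZZ^\ell\to\VV\times\WW$ be the homomorphism that maps an integer vector to its residues in $\VV$ and in $\WW$. The strategy wins exactly when
\begin{equation}\label{e_win}
\gamma_1(Z_1)+\gamma_2(Z_2)+\gamma_3(Z_3)=\iota(\xi).
\end{equation}
Note that $\xi$ and any two of the shares are independent and uniform.

{\it Finding a subgroup:} Let $\mathcal A$ be the set of $z\in\VV$ with $\Pr\{\text{win}\,|\,Z_1=z\}\ge2^{-\lambda}$, and let $\mathcal B=\gamma_1(\mathcal A)$. Then $\Pr\{\text{win},\ Z_1\in\mathcal A\}\ge2^{-\lambda}$, and so $|\mathcal B|\ge2^{-\lambda}|\VV|$. Furthermore, for some fixed value $x$ of $\xi$, at least $2^{-\lambda}|\VV|^2$ pairs in $\mathcal B\times\Gamma_2$ have their sum in the set $\iota(x)-\Gamma_3$, which has $|\VV|$ elements. By the Cauchy--Schwarz inequality,
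\[
E(\mathcal B,\Gamma_2)\ge2^{-2\lambda}|\VV|^3.
\]
A second application, to the numbers of representations of an element as a difference, gives $E(\mathcal B,\Gamma_2)^2\le E(\mathcal B,\mathcal B)E(\Gamma_2,\Gamma_2)$. Since $E(\Gamma_2,\Gamma_2)\le|\VV|^3$, we obtain
\[
E(\mathcal B,\mathcal B)\ge2^{-4\lambda}|\VV|^3\ge2^{-4\lambda}|\mathcal B|^3.
\]
Put $\kappa=4c_0\lambda$. The Balog--Szemer\'edi--Gowers theorem gives $\mathcal B'\subseteq\mathcal B$ with $|\mathcal B'|\ge2^{-\kappa}|\mathcal B|$ and $|\mathcal B'-\mathcal B'|\le2^\kappa|\mathcal B'|$. The set $\mathcal B'$ is part of the graph of $f_1$, so Lemma~\ref{l_struct} applies to it. We obtain a subgroup $G$ with
\begin{equation}\label{e_small}
\rk(G\cap\ker\pi)\le36\kappa,
\end{equation}
and a coset $u+G$ that contains at least $2^{-23\kappa-\lambda}|\VV|$ points of $\mathcal B$.

{\it Many secrets lie in one coset:} Let $\mu=23\kappa+2\lambda$. By the definition of $\mathcal A$,
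\[
\Pr\{\text{win},\ \gamma_1(Z_1)\in u+G\}\ge2^{-\mu}.
\]
On this event, (\ref{e_win}) shows that $\iota(\xi)\in u+\gamma_2(Z_2)+\gamma_3(Z_3)+G$. The secret is independent of $(Z_2,Z_3)$, so we may fix the best value of this pair. We conclude that $\iota$ maps at least $2^{\ell-\mu}$ vectors of $\{0,1\}^\ell$ into a single coset of $G$.

{\it Lower-bounding the rank:} Let $\Lambda=\iota^{-1}(G)$. The quotient $\ZZ^\ell/\Lambda$ embeds in $(\VV\times\WW)/G$, so it is a finite abelian $2$-group. The vectors just found lie in one coset of $\Lambda$ and are distinct modulo 2. Hence the image of $\Lambda$ in $\mathbb F_2^\ell$ has at least $2^{\ell-\mu}$ elements, and
\[
\rk(\ZZ^\ell/\Lambda)=\log|\ZZ^\ell/(\Lambda+2\ZZ^\ell)|\le\mu.
\]
Now let $\Pi=p_1\ZZ\times\dots\times p_\ell\ZZ$. Its image $\iota(\Pi)$ lies in $\ker\pi$ and is isomorphic to $\mathbb F_2^\ell$. The quotient
\[
\iota(\Pi)/(\iota(\Pi)\cap G)\cong\Pi/(\Pi\cap\Lambda)
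\]
is isomorphic to a subgroup of $\ZZ^\ell/\Lambda$, so its dimension over $\mathbb F_2$ is at most $\mu$. Consequently $\iota(\Pi)\cap G$ has dimension at least $\ell-\mu$. It is a subgroup of $G\cap\ker\pi$, and (\ref{e_small}) yields
\[
\ell\le\mu+36\kappa=(236c_0+2)\lambda.
\]
This proves the lemma with $c_1=236c_0+2$.\done

\section{Comparison to links only and outdated states only}\label{s_compare}

The gain in Theorem~\ref{t_three} needs both the links and the outdated states. We consider each of them alone.

{\it Links only:} On the channel of Section~\ref{s_three}, let $C_{21}=C_{31}=C\le N$. For a fraction $C/N$ of the times, Encoders 2 and 3 can send their shares modulo 2. Encoder~1 then learns the secret in advance and opens the channel as in Case~1, which gives the sum rate $C$. So the linear growth in (\ref{e_without}) is of the right order. For large $N$, reaching the sum rate $N$ without outdated states takes a total link rate of order $N$, whereas $2\delta$ suffices with them.

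{\it Outdated states only:} If all the link rates are zero, then $\mathcal C_o=\mathcal C$ for every channel and every $K$. To see this, let $Q$ consist of a uniform time $i$ and the states at all the other times. It is independent of $S_i$, and $X_{k,i}$ is a function of $(M_k,S_{k,i},Q)$. The usual converse then gives
\[
\sum_{k\in\mathcal K}R_k\le I(X_{\mathcal K};Y|X_{\mathcal K^c},S,Q)+\epsilon_n\qquad\text{for all }\mathcal K\subseteq\{1,\dots,K\},
\]
with inputs distributed as $\prod_kP(x_k|s_k,q)$. Time sharing and independent random codewords $x_k^n(m_k,s_k^n)$ achieve these rates without outdated states. On our channel, outdated states alone therefore give a sum rate of at most $c$.

{\it A consequence for converse proofs:} The one-way converse of \cite{PSS} places the past states $S^{i-1}$ in its auxiliary variable, and so it remains valid if the inputs may depend on them. Theorem~\ref{t_three} limits this approach for three encoders, even in the model without outdated states. An outer bound on $\mathcal C$ that remains valid when the inputs may depend on $S^{i-1}$ must contain the region (\ref{e_with}) on our channel, with two links of rate $\delta$. No such bound can approximate $\mathcal C$ within a fixed factor, or a fixed number of bits, for all three-encoder channels.

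\appendix

We prove Lemma~\ref{l_inner} with the finite form of the Poisson matching lemma of Li and Anantharam \cite[Lemma~1]{LA}. Attach i.i.d.\ unit exponential variables $e(v)$ to the elements of a finite set. For a distribution $P$ on this set, let $V_P$ be the minimizer of $e(v)/P(v)$. Then $V_P\sim P$ and, for any other distribution $P'$,
\begin{equation}\label{e_match}
\Pr\{V_{P'}\ne V_P\,|\,V_P=v\}\le P(v)/P'(v).
\end{equation}

{\it Proof of Lemma \ref{l_inner}:} Split message $k$ into a common part of rate $R_{k,a}=\min\{R_k,\Delta_k\}$ and a private part of rate $R_{k,b}=R_k-R_{k,a}$. By (\ref{e_inner}),
\begin{equation}\label{e_split}
\begin{aligned}
R_{1,b}&\le I(X_1;Y|X_2,S,U),&R_{1,b}+R_{2,b}&\le I(X_1,X_2;Y|S,U),\\
R_{2,b}&\le I(X_2;Y|X_1,S,U),&R_1+R_2&\le I(X_1,X_2;Y|S).
\end{aligned}
\end{equation}
If a private rate is zero, the bound on $R_{1,b}+R_{2,b}$ follows from the individual bounds. Fix $\eta\in(0,1)$ and multiply all the message rates by $1-\eta$, so that each inequality with a nonzero left side becomes strict.

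{\it Code construction:} Let $m_0$ denote the pair of common parts. For a round $t$ with speaker $k$ and listener $l$, put $I_t=I(U^{(t)};S_k|S_l,U^{(<t)})$ and $J_t=\lfloor2^{n(1+\eta)I_t}\rfloor$. For each $m_0$ and $t$, attach independent exponential variables to the set $(\mathcal U^{(t)})^n\times\{1,\dots,J_t\}$. For each $(m_0,u^n,s_k^n)$ and each private message of Encoder~$k$, draw an independent codeword from $\prod_iP(x_{k,i}|s_{k,i},u_i)$.

{\it Encoder:} The encoders first exchange the common parts, so that both know $m_0$. In round $t$, the speaker selects $V_P$, where $P$ is the product of $\prod_iP(u_i^{(t)}|s_{k,i},u_i^{(<t)})$ and the uniform distribution on the index. It sends the selected index. The listener selects $V_{P'}$, where $P'$ is the product of $\prod_iP(u_i^{(t)}|s_{l,i},u_i^{(<t)})$ and the point mass at that index. After the last round each encoder transmits its codeword.

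The numbers $I_t$ for the rounds of Encoder~1 add up to $I(U;S_1|S_2)$. Hence this encoder sends at most $n(1+\eta)C_{12}$ bits, and similarly for Encoder~2. Appending $\lceil\eta n\rceil$ idle channel uses restores the link constraints.

{\it Decoder:} For each $m_0$, the decoder computes from $s^n$ the sequence $u^n(m_0,s^n)$ that the speakers would select if every listener were correct. It looks for the unique triple of common and private messages whose sequences $(u^n,x_1^n,x_2^n)$ are jointly typical with $(s^n,y^n)$.

{\it Error analysis:} Over the random code, the sequence $u^n(m_0,S^n)$ has exactly the conditional law $\prod_iP(u_i|s_i)$, independently for different $m_0$. By (\ref{e_match}), the probability that the first disagreement occurs in round $t$ is at most
\[
\mathbb E\min\left\{1,\ \frac1{J_t}\prod_{i=1}^n\frac{P(U_i^{(t)}|S_{k,i},U_i^{(<t)})}{P(U_i^{(t)}|S_{l,i},U_i^{(<t)})}\right\}.
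\]
If $I_t>0$, this tends to zero by the law of large numbers. If $I_t=0$, then $P=P'$ and there is no disagreement. We may therefore analyze the system in which both encoders use $u^n(m_0,S^n)$.

In that system the transmitted sequences are i.i.d.\ with law (\ref{e_form}), so they are typical with high probability. A candidate with the wrong $m_0$ is independent of $Y^n$ given $S^n$. By the joint typicality lemma, it passes the test with probability at most $2^{-n(I(X_1,X_2;Y|S)-\epsilon)}$, where $\epsilon$ can be made arbitrarily small. For the correct $m_0$ and a wrong first private message, second private message, or both, the corresponding exponents are $I(X_1;Y|X_2,S,U)$, $I(X_2;Y|X_1,S,U)$ and $I(X_1,X_2;Y|S,U)$. By (\ref{e_split}) and the union bound, the average probability of error tends to zero. Fixing a good realization of the code and letting $\eta\to0$ proves the lemma.\done

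\end{document}
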